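\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The Distribution of Global Minima of Empirical Risk Minimization on Over-parameterized Deep ReLU Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An over-parameterized deep ReLU net fits $m$ noisy samples in infinitely many ways, and some of these global minima are perfect: they attain the optimal generalization rate. We determine how all the global minima are distributed, for least squares regression in fixed dimension and fully connected nets with one wide hidden layer followed by narrower ones. Under the Gaussian measure on the weights, conditioned on zero training error, the joint law of the input and output of the net satisfies a large deviation principle with rate function $\KL(\rho\,\|\,\cdot)$, where $\rho$ is the law of the data. Hence all but an exponentially small fraction of the global minima reproduce the label noise on new inputs and have asymptotically twice the Bayes risk. If the optimal rate is $m^{-\alpha}$, the perfect ones form a fraction $m^{-(\alpha+o(1))m}$. Nevertheless, for suitable widths and most sample sizes, the mean of all global minima is a perfect interpolant. The proofs use a folding scheme that makes a deterministic net imitate independent noise at a subexponential cost in volume.
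\end{abstract}

\section{Introduction}

Deep neural networks (deep nets) often predict well after being trained to zero error \cite{Zhang}. Zero error does not single out a predictor, because empirical risk minimization (ERM) on an over-parameterized net has a continuum of global minima. Lin, Wang and Zhou \cite{LWZ} studied this set for $m$ noisy samples and ReLU nets with a first hidden layer of width at least of order $m$, followed by layers whose number and width are at least of order $\log m$. With a deepening scheme, they showed that it contains \emph{perfect} global minima, whose error is minimax optimal up to logarithms. It also contains very bad ones; see also \cite{MS}. They left open how the perfect global minima are distributed.

The answer decides how much their existence explains. If they make up most of the set, then any algorithm that picks a global minimum without strong preferences will generalize. This is the volume hypothesis, which has been argued and tested in \cite{VCL,Chiang,PH}. If they are rare, benign over-fitting has to come from the algorithm. The available theory does not settle the matter, for three reasons.

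$\bullet$ Models: the distribution of a random interpolant has been worked out for linear classifiers \cite{TKM,CE} and for deep linear nets \cite{HZ}. The methods rely on linearity in the input.

$\bullet$ Data: the results of \cite{Buzaglo,Harel} on random interpolating deep nets concern classification, where interpolation has positive probability. In regression, the global minima satisfy $m$ nonlinear equations and form a null set.

$\bullet$ Conclusions: those results bound the error of a typical interpolant. They do not measure the set of interpolants that have a prescribed error.

We are led to the following problem.

\begin{problem}\label{prob}
What fraction of the global minima of ERM on an over-parameterized deep ReLU net have a given generalization error? In particular, what fraction are perfect?
\end{problem}

We solve Problem \ref{prob} for nets of the shape considered in \cite{LWZ}, provided that the first layer is wider than $m$ by a logarithmic factor and the other layers are narrower than $m$. Our tool is a folding scheme. The wide layer can move a hidden neuron independently at the $m$ sample points, though only by tiny amounts. A sawtooth in the next layers magnifies these movements into independent uniform variables, and a small teacher net turns them into labels with any desired law. The deepening scheme shows that certain global minima exist, whereas the folding scheme bounds their volume from below. A change of measure shows that this bound is sharp.

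There are three contributions. First, we prove a large deviation principle for a random global minimum. It needs no smoothness of the data, and its rate function does not depend on the widths or the depth. Second, we find the fraction of perfect global minima up to a factor $e^{o(m)}$, and it is super-exponentially small. Third, we show that typical global minima still carry the optimal estimate, which is recovered by averaging many of them or by projecting a single one.

Section \ref{sec:general} defines the measure on global minima and states the large deviation principle. Section \ref{sec:perfect} treats perfect global minima. Section \ref{sec:related} discusses earlier work and the limits of the results. The last section contains the proofs.

\section{Distribution of Global Minima for General Noisy Data}\label{sec:general}

Let $\I^d=[0,1]^d$, with $d$ fixed. Let $(x_i,y_i)_{i\ge1}$ be independent with law $\rho$ on $\I^d\times[-M,M]$. Write $D=D_m$ for the first $m$ pairs and $X=(x_1,\dots,x_m)$. We assume throughout that the marginal $\rho_X$ has a bounded density and that $y$ has a bounded conditional density $p(y|x)$. Put
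\[
 f^*(x)=\E[y|x],\qquad v^2=\E(y-f^*(x))^2,\qquad \mathcal E(f)=\|Tf-f^*\|_\rho^2,
\]
where $T$ is truncation to $[-M,M]$ and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Thus $v^2$ is the Bayes risk and $\mathcal E(f)$ is the generalization error. The letters $c,C$ denote positive constants independent of $m$.

With $\sigma(t)=\max\{t,0\}$, consider the fully connected net
\[
 f_\theta(x)=W_{L+1}h_L,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\in\R^{d_\ell},\qquad h_0=x .
\]
Let $\gamma$ be the law of $\theta$ under which all parameters are independent centered Gaussians. Biases have variance $1$, entries of $W_\ell$ have variance $2/d_{\ell-1}$ for $\ell\ge2$, and entries of $W_1$ have variance $\eta^2$. The choice $\eta^2=2/d$ gives the usual scaling of the weights \cite{He}, and other choices amount to rescaling the inputs. Write $U=\max_{\ell\ge2}d_\ell$. The architecture depends on $m$, and we assume that, for some fixed $\kappa\ge2$,
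\begin{equation}\label{arch}
\begin{gathered}
 m^{-1}\le\eta\le2,\qquad d_1\le m^\kappa,\qquad \frac{\eta d_1}{m\log^2m}\to\infty,\\
 L\ge C_*\log m,\qquad d_2,\dots,d_L\ge\log m,\qquad (U+L)L\log m=o(m).
\end{gathered}
\end{equation}
Here $C_*$ is a sufficiently large constant depending on $d,\kappa,M$. For example, one may take $\eta$ fixed, $d_1\asymp m\log^3m$, $L\asymp\log m$, and any other widths between $\log m$ and $m/\log^3m$.

For a Borel set $A$ of parameters, define
\begin{equation}\label{Z}
 Z_A(D)=\limsup_{\delta\downarrow0}\frac{\gamma\{\theta\in A:\ \sum_{i=1}^m(f_\theta(x_i)-y_i)^2\le\delta^2\}}{\operatorname{vol}\{z\in\R^m:\|z\|\le\delta\}},
\end{equation}
and write $Z(D)$ when $A$ is the whole space. Fix $X$ and let $f_\theta(X)=(f_\theta(x_i))_{i\le m}$. By Lebesgue's differentiation theorem, \eqref{Z} is a finite limit for almost every label vector. It is the density of the absolutely continuous part of the image of $\gamma|_A$ under $\theta\mapsto f_\theta(X)$.

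Let $\Pi_D$ be the regular conditional law of $\theta\sim\gamma$ given $f_\theta(X)=(y_1,\dots,y_m)$. The labels have a density. Therefore, almost surely on $\{Z(D)>0\}$, the measure $\Pi_D$ does not depend on the version chosen, is carried by the global minima of ERM, and satisfies
\begin{equation}\label{Pi}
 \Pi_D(A)=\frac{Z_A(D)}{Z(D)}=\lim_{\delta\downarrow0}\gamma\Big(A\ \Big|\ \frac1m\sum_{i=1}^m(f_\theta(x_i)-y_i)^2\le\delta\Big)
\end{equation}
for each fixed $A$. We call $\Pi_D(A)$ the \emph{fraction of global minima} in $A$. It describes the outcome of drawing random nets until one fits the data, as the tolerance tends to zero.

For a function $f$, let $\mu_f$ be the law of $(x,Tf(x))$ when $x\sim\rho_X$. It belongs to the set $\mathcal P$ of probability measures on $\I^d\times[-M,M]$ with first marginal $\rho_X$. This set is compact and metrizable in the weak topology. Our first main result describes the distribution of $\mu_f$.

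\begin{theorem}\label{thm:ldp}
Assume \eqref{arch}. Almost surely, $Z(D)>0$ for all large $m$, and for every Borel set $B\subset\mathcal P$,
\[
 -\inf_{\mu\in B^\circ}\KL(\rho\|\mu)\le\liminf_{m\to\infty}\frac{\log\Pi_D(\mu_{f_\theta}\in B)}m
 \le\limsup_{m\to\infty}\frac{\log\Pi_D(\mu_{f_\theta}\in B)}m\le-\inf_{\mu\in\overline B}\KL(\rho\|\mu).
\]
\end{theorem}

The rate function vanishes only at $\mu=\rho$. So a typical global minimum does not approach $f^*$. It oscillates, and its values on any fixed region have asymptotically the same distribution as the noisy labels there. For the generalization error, this gives the following.

\begin{corollary}\label{cor:risk}
Assume \eqref{arch}. The following statements hold almost surely.

(i) For each $\delta>0$ there is $c>0$ such that $\Pi_D(|\mathcal E(f_\theta)-v^2|\ge\delta)\le e^{-cm}$ for all large $m$.

(ii) If $\varepsilon=y-f^*(x)$ is independent of $x$ and $0<R<v^2$, then
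\begin{equation}\label{J}
 \lim_{m\to\infty}\frac1m\log\Pi_D(\mathcal E(f_\theta)\le R)=-\max_{0\le\lambda\le1}\E\log\Big(1-\lambda+\frac{\lambda\varepsilon^2}R\Big).
\end{equation}

(iii) For a fixed bounded measurable $g$ and a fixed sequence $R_m>0$,
\[
 \frac1m\log\Pi_D(\|Tf_\theta-g\|_\rho^2\le R_m)\le\log R_m-\E\log(y-g(x))^2+o(1).
\]
\end{corollary}

By (i), the mean squared prediction error of a typical global minimum tends to $2v^2$. By (iii), global minima that consist of a fixed function plus narrow spikes are rarer than any exponential. With $g=0$, this covers the bad global minima constructed in \cite{LWZ}. With $g=f^*$, it covers the perfect ones.

\section{Perfect Global Minima}\label{sec:perfect}

In this section, $y=f^*(x)+\varepsilon$, where $\varepsilon$ is centered, independent of $x$, and has a bounded density $\nu$ supported in $[-1,1]$. The function $f^*$ belongs to a class $\mathcal H$ of composition models \cite{SH,KL}. Each member of $\mathcal H$ is computed from the coordinates of $x$ by a bounded number of gates. A gate applies a function $\R^t\to\R$ of H\"older norm $\|\cdot\|_{C^r}\le c_0$ to $t$ coordinates or earlier outputs. The pairs $(r,t)$ come from a fixed finite list with $r\ge1$. We take $M=c_0+1$ and put
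\[
 \beta=\min\frac rt,\qquad \alpha=\frac{2\beta}{2\beta+1}.
\]
This includes $r$-smooth functions, with $\beta=r/d$. It also includes generalized additive models $g_0(\sum_jg_j(x^{(j)}))$ with $r$-smooth components, with $\beta=r$. In both cases $m^{-\alpha}$ is the minimax rate \cite{SH}. As in \cite{LWZ}, we call a global minimum \emph{perfect} if its error is at most $m^{-\alpha}$ times a fixed power of $\log m$.

The net must be wide enough to approximate $f^*$. We let $C_*$ depend on $\mathcal H$ and add the conditions
\begin{equation}\label{arch2}
 L=O(\log m),\qquad d_2,\dots,d_L\ge m^{(1-\alpha)/2}\log m .
\end{equation}

\begin{theorem}\label{thm:perfect}
Assume \eqref{arch} and \eqref{arch2}, and let $\rho_X$ have a continuous density on $\I^d$. If $R_m\to0$ and $R_m\ge m^{-\alpha}$, then almost surely
\[
 \Pi_D(\mathcal E(f_\theta)\le R_m)=\Big((1+o(1))\,R_m\,e^{-\E\log\varepsilon^2}\Big)^m .
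\]
The same holds with $\|f_\theta-f^*\|_\rho^2$ in place of $\mathcal E(f_\theta)$. In particular, the fraction of perfect global minima is $m^{-(\alpha+o(1))m}$.
\end{theorem}

For noise uniform on $[-1,1]$, the fraction is $((e^2+o(1))R_m)^m$. For any noise, halving the error costs a factor $2^{m+o(m)}$ in volume.

The next theorem shows that the typical global minima are nevertheless centered at the right place. Keep the architecture fixed, and for $0\le k<m$ let
\[
 \bar f_k(x)=\int Tf_\theta(x)\,d\Pi_{D_k}(\theta)
\]
be the mean of all global minima for the first $k$ samples. It interpolates these samples. Let $\mathcal G\subset\mathcal H$ be a smallest $m^{-\alpha/2}$-net of $\mathcal H$ in the uniform norm, and put
\[
 \Delta=m^{-\alpha}\log^3m+\frac Um\log^2m+\Big(\sqrt{\frac\eta m}+\sqrt{\frac m{\eta d_1}}\Big)\log m .
\]

\begin{theorem}\label{thm:mean}
Assume \eqref{arch} and \eqref{arch2}, and let $\nu\in C^\infty(\R)$. For large $m$, the following hold with probability at least $1-Cm^{-2}$.

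(i) $\frac1m\sum_{k=0}^{m-1}\|\bar f_k-f^*\|_\rho^2\le C\Delta$.

(ii) For all but a fraction $e^{-m\Delta}$ of the global minima, every $g\in\mathcal G$ that minimizes $\|Tf_\theta-g\|_\rho$ satisfies $\|g-f^*\|_\rho^2\le C\Delta$.

The constants are uniform over $f^*\in\mathcal H$.
\end{theorem}

If $U\le m^{1-\alpha}$, $\eta=1/m$ and $d_1\ge m^4$, then $\Delta\le Cm^{-\alpha}\log^3m$. When $\alpha\le1/2$, the last two conditions may be replaced by $\eta^2=2/d$ and $d_1\ge m^2$. In these cases, (i) shows that $\bar f_k$ has error at most $Cm^{-\alpha}\log^4m$ for all but $m/\log m$ values of $k$. The average of $m$ independent truncated draws from $\Pi_{D_k}$ differs from $\bar f_k$ by at most $M^2/m$ in mean square. It is therefore a perfect global minimum of ERM on a larger ReLU net. Part (ii) reverses the deepening scheme: it recovers an almost optimal teacher from a single typical student, without looking at the labels again.

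\section{Related Work and Discussions}\label{sec:related}

Two works are closest to ours. Chen and El Alaoui \cite{CE} proved a large deviation principle for the test error of a uniformly random interpolating linear classifier. Their data have Gaussian features, and the sample size is a small multiple of the dimension. To our knowledge, Theorem \ref{thm:ldp} is the first such principle for interpolating deep nonlinear nets. It describes the whole input-output law and allows any data with bounded densities.

Harel et al.\ \cite{Harel} proved that random interpolating threshold nets with binary weights over-fit label noise in a tempered way, in the sense of \cite{Mallinar}. We take from them the idea that the typical error is controlled by the cost of memorizing the noise. Their proof counts discrete networks. Here the parameters and labels are continuous, the cost is a density, and we obtain matching upper and lower bounds. Embedding a narrow teacher in a wide random net by silencing the spare neurons follows \cite{Buzaglo}, where noiseless labels are treated.

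Nakkiran and Bansal \cite{NB} observed that interpolating classifiers reproduce the distribution of the labels on test inputs, and conjectured that this holds broadly. Theorem \ref{thm:ldp} proves a regression form of this behavior for random global minima.

Several of our tools are classical. The reversed relative entropy is the rate function of Bayesian posteriors on a finite alphabet \cite{GO}. Combining a prior mass bound with tests is standard in Bayesian nonparametrics \cite{GGV}, and the martingale in Theorem \ref{thm:mean}(i) is from \cite{Walker}. Those arguments start from a model with a likelihood. A deterministic net has none, and the folding scheme supplies the missing lower bound. Formula \eqref{J} is the dual form of empirical likelihood \cite{Owen}. Sawtooth nets come from \cite{Telgarsky} and were used to generate distributions in \cite{BT}.

Our results limit the volume hypothesis. By data processing, an algorithm that returns a perfect global minimum with probability $1-o(1)$ has an output law at relative entropy at least $(\alpha-o(1))m\log m$ from $\Pi_D$. This is consistent with the benign over-fitting results in fixed dimension of \cite{Haas,Park}, which use a special activation or a special initialization.

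Some questions are not settled here. We do not claim that gradient descent samples from $\Pi_D$, nor that $\Pi_D$ can be sampled efficiently. Condition \eqref{arch} excludes nets whose layers are all much wider than $m$. Such nets are close to Gaussian processes, and we do not expect the same rate function for them. Finally, Theorem \ref{thm:mean}(i) holds for most sample sizes, and we have not proved it for each one.

\section{Proofs}

Throughout, $m$ is large, $|B|$ is the Lebesgue measure of a set $B$, and $V,V'$ are independent and uniform on $[0,1]$. The zigzag function $S(t)=\operatorname{dist}(t,2\mathbb Z)$ maps the uniform law on any interval of length $2$ to the uniform law on $[0,1]$.

\subsection{Folding scheme for ReLU nets}

The teacher is a small net $Q(x,u)$ that generates a label from an input $x$ and a random seed $u$. The next theorem produces many students that supply the seed themselves.

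\begin{theorem}\label{thm:fold}
Assume \eqref{arch}. Let $Q:\I^{d+1}\to[-\kappa,\kappa]$ be a ReLU net of depth at most $\kappa$ and width $w\le\frac12\min_{\ell\ge2}d_\ell$, with parameters bounded by $m^\kappa$. Let $m^{-\kappa}\le h\le1$ and $m^{-1/2}\le\tau\le1/2$, and put
\[
 \Lambda=\Big((w^2L+U)L+\frac\eta{\tau^2}+\frac{m^{3/2}}{\sqrt{\eta d_1}}\Big)\log m .
\]
There is a Borel set $\mathcal A$ of parameters, independent of the data, with the following properties.

(a) For $\theta\in\mathcal A$ there are maps $\hat x:\I^d\to\I^d$ and $u:\I^d\to[0,1]$ such that, for all $x$,
\[
 \|\hat x(x)-x\|_\infty\le\tau,\qquad |f_\theta(x)-Q(\hat x(x),u(x))|\le2h .
\]
For every axis-parallel box $B\subset\I^d$ and Borel set $J\subset[0,1]$,
\begin{equation}\label{equi}
 \big|\,|\{x\in B:u(x)\in J\}|-|B||J|\,\big|\le|J|/m .
\end{equation}

(b) Let $q(\cdot|x)$ be a conditional density within total variation distance $m^{-7}$ of the law of $Q(x,V)+hV'$, for every $x$. Suppose that $q(y|x')\ge m^{-2}p(y|x)$ whenever $\|x'-x\|_\infty\le\tau$. Let $\Gamma(D)$ be a statistic such that
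\[
 \Prob\Big\{\prod_{i=1}^mq(y_i|x_i')<\Gamma(D)\ \Big|\ X\Big\}\le m^{-2}
\]
for every $X$ and all fixed $x_i'\in\I^d$ with $\|x_i'-x_i\|_\infty\le\tau$. Then
\[
 \Prob\{Z_{\mathcal A}(D)\ge e^{-C\Lambda}\Gamma(D)\}\ge1-Cm^{-2}.
\]
\end{theorem}

We treat the first layer, the second layer and the remaining layers in three lemmas. Prescribing all weights of the wide layer would cost more than $e^{-m}$, so almost all of them must stay random.

Write the neurons of the first layer as $\sigma(\eta g_a\cdot x+b_a)$, where $(g_a,b_a)$ is standard Gaussian. Let $\chi_a(x)$ be the indicator that neuron $a$ is positive at $x$, and call the neuron \emph{switching} if $\chi_a$ is not constant on $\I^d$. Let $\phi_a\in\R^m$ be the vector of its values on $X$, and let $\Phi$ be the matrix with columns $\phi_a$. For a large constant $C_1$, put
\[
 k=\big\lceil C_1\big(m^{3/2}(\eta d_1)^{-1/2}+\log m\big)\big\rceil,\qquad n=d_1-3k .
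\]
By \eqref{arch}, $k=o(m)$, $n\ge d_1/2$ and $n/m\to\infty$.

\begin{lemma}\label{lem:first}
With probability at least $1-Cm^{-2}$ over $X$, the following bounds hold simultaneously with $\gamma$-probability at least $m^{-Ck}$:
\begin{gather}
 \|\Phi^Tz\|\ge m^{-6}\|z\|\quad\text{for all }z\in\R^m,\label{rank}\\
 \sup_{x\in\I^d}\Big\|\frac2n\sum_{a\le n}g_ag_a^T\chi_a(x)-I\Big\|\le\frac C{\sqrt n},\label{lln}\\
 \sum_a(\|g_a\|^2+b_a^2)\le Cd_1,\qquad\sum_{a\text{ switching}}\|g_a\|^2\le C\eta d_1 .\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The inputs.} Put $s=ck/m^2$ with $c$ small. For a unit vector $e$, call $i$ \emph{crowded} if $|e\cdot(x_i-x_j)|\le s$ for some $j\ne i$. The density of $e\cdot x$ is bounded uniformly in $e$. Hence the number $N$ of indices that have such a neighbor $j<i$ is dominated by a binomial variable with mean $Cm^2s\le k/12$. The other crowded indices have projections more than $s$ apart, and each is a neighbor of one of these $N$ indices. So at most $3N$ indices are crowded. Chernoff's bound gives $3N\le k/2$ with probability at least $1-m^{-2}$.

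By Fubini's theorem and Markov's inequality, with probability $1-Cm^{-2}$ at least half of all directions $e$ have at most $k/2$ crowded indices. With the same probability, the first coordinates of the $x_i$ are at least $m^{-4}$ apart. Fix an $X$ with both properties.

\emph{The first $n$ neurons.} Let
\[
 G=\sum_{a\le n}\phi_a\phi_a^T,\qquad P=(m^{-8}I+G)^{-1/2},\qquad \mathcal B=\{i:\|Pe_i\|^2>m^7/4\},
\]
where the $e_i$ are the coordinate vectors. Let $\phi$ be the vector of one more independent neuron $(g,b)$. The $n+1$ numbers $\psi^T(m^{-8}I+G+\phi\phi^T)^{-1}\psi$, for $\psi=\phi_1,\dots,\phi_n,\phi$, are exchangeable and have sum at most $m$. The last one equals $\|P\phi\|^2/(1+\|P\phi\|^2)$. Therefore
\begin{equation}\label{lev}
 \Prob\{\|P\phi\|\ge1\}\le2m/n .
\end{equation}

Suppose that $\#\mathcal B\ge k$. With probability at least $c$, we have $1\le\|g\|\le2$ and at least $k/2$ indices $i\in\mathcal B$ are not crowded in the direction of $g$. For such an $i$, the slope of $b\mapsto P\phi$ jumps by $Pe_i$ at $b=-\eta g\cdot x_i$, and there is no other breakpoint within distance $\eta s$. On one of the two adjacent intervals of length $\eta s/2$, the slope thus has norm at least $m^{7/2}/4$. On that interval, $\|P\phi\|<1$ holds on a set of length at most $8m^{-7/2}\le\eta s/4$.

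These intervals are disjoint and lie in $[-C,C]$. So $\|P\phi\|\ge1$ has conditional probability at least $c\eta k^2/m^2$. By \eqref{lev},
\[
 \Prob\{\#\mathcal B\ge k\}\le\frac{Cm^3}{\eta nk^2}\le\frac14 .
\]

The symmetry $(g,b)\mapsto(-g,-b)$ gives $\E[2g_ag_a^T\chi_a(x)]=I$. The maximal inequality for VC classes with a square integrable envelope \cite[Theorem 2.14.1]{VW} bounds the expectation of the left side of \eqref{lln} by $C/\sqrt n$. A switching neuron has $|b_a|\le\eta\sqrt d\|g_a\|$, so the sums over $a\le n$ in \eqref{energy} have expectations at most $Cn$ and $C\eta n$. By Markov's inequality, these three bounds and $\#\mathcal B<k$ hold together with probability at least $1/2$.

\emph{The last $3k$ neurons.} Enlarge $\mathcal B$ to $k$ indices. For each of them, require three neurons to have $(g_a,b_a)$ within $m^{-7}$ of $(e_1,-\eta(x_i^{(1)}+jm^{-4}))$, for $j=-1,0,1$. This has probability at least $m^{-Ck}$. It preserves \eqref{energy}, because $k\le\eta d_1$. The second difference of the three columns is $\eta m^{-4}e_i$, up to an error of norm $Cm^{-13/2}$.

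Let $\|z\|=1$. If $z^TGz>m^{-8}$, then \eqref{rank} holds. Otherwise,
\[
 z_i^2\le\|Pe_i\|^2\|P^{-1}z\|^2\le\frac1{2m}\qquad\text{for } i\notin\mathcal B .
\]
Hence $z_i^2\ge1/(2m)$ for some $i\in\mathcal B$. The corresponding second difference gives $\sqrt6\,\|\Phi^Tz\|\ge m^{-5}(2m)^{-1/2}-Cm^{-13/2}$, which implies \eqref{rank}.
\end{proof}

A neuron of the second layer has the pre-activation
\[
 z_\xi(x)=\xi_0+\sqrt{2/d_1}\sum_{a=1}^{d_1}\xi_a\sigma(\eta g_a\cdot x+b_a),
\]
where $\xi$ is standard Gaussian. Let $\|z\|_*$ be the larger of $\sup|z|$ and $\operatorname{ess\,sup}\|\nabla z\|$ on $\I^d$.

\begin{lemma}\label{lem:second}
There is a number $A_0\in[m^{-2},m]$ such that, for every first layer satisfying \eqref{lln} and \eqref{energy} and every $j\le d$,
\begin{gather*}
 \Prob\big\{\|\xi\|\le m^\kappa,\ \|z_\xi/A_0-1-x^{(j)}\|_*\le\tau/2\big\}\ge m^{-C(1+\eta/\tau^2)},\\
 \Prob\{z_\xi\le0\text{ on }\I^d\}\ge m^{-C}.
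\end{gather*}
\end{lemma}

\begin{proof}
We use two facts about a standard Gaussian vector. The probability of a finite intersection of centered slabs is at least the product of their probabilities \cite{Sidak}. Translating a symmetric set by $\xi^0$ multiplies its probability by at least $e^{-\|\xi^0\|^2/2}$, as one sees by averaging the densities at $\xi^0\pm\xi$.

Almost everywhere, $\nabla z_\xi(x)=\eta Y(x)$, where $Y(x)=\sqrt{2/d_1}\sum_a\xi_ag_a\chi_a(x)$. By \eqref{energy}, $z_\xi(0)$ and the coordinates of $Y(0)$ have variance at most $C$. The coordinates of $Y(x)-Y(0)$ have variance at most $C\eta$. There are at most $Cd_1^d$ activation patterns, and hence at most that many distinct vectors $Y(x)$. Intersect the slabs
\[
 |z_\xi(0)|\le\eta^{3/2},\qquad\|Y(0)\|_\infty\le\eta^{1/2},\qquad\|Y(x)-Y(0)\|_\infty\le C\sqrt{\eta\log m}.
\]
The first $d+1$ slabs each have probability at least $cm^{-3/2}$. The probabilities of the others have product at least $1/2$. Thus, with $\delta_0=C\eta^{3/2}\sqrt{\log m}$, the symmetric set $\{\|z_\xi\|_*\le\delta_0\}$ has probability at least $m^{-C}$. Translating $\xi_0$ by $-\delta_0$ proves the second claim.

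Put $A_0=4\delta_0/\tau$. Let $\xi_a^0=A_0\sqrt{2d_1}\,g_a^{(j)}/(\eta n)$ for $1\le a\le n$, and $\xi^0_a=0$ for $a>n$. Choose $\xi_0^0$ so that $z_{\xi^0}(0)=A_0$. By \eqref{lln} and \eqref{energy},
\[
 \|z_{\xi^0}/A_0-1-x^{(j)}\|_*\le\frac C{\sqrt n}\le\frac\tau4,\qquad\|\xi^0\|^2\le\frac{CA_0^2}{\eta^2}\le\frac{C\eta\log m}{\tau^2}.
\]
Translate the symmetric set by $\xi^0$. The event $\|\xi\|>m^\kappa$ has probability at most $e^{-cm^{2\kappa}}$, which is negligible because $\eta/\tau^2\le2m$. This proves the first claim.
\end{proof}

Let $K$ be the smallest power of $2$ above $m^{2\kappa+12}$. Let $\mathbb B$ be the box of vectors $z\in\R^{d+2}$ with $z_j=A_0(1+t_j)$ and $-1/2\le t_j\le3/2$. On $\mathbb B$, define
\[
 H(z)=Q\big(\operatorname{clip}(t_1,\dots,t_d),S(Kt_{d+1})\big)+hS(Kt_{d+2}),
\]
where clip is the projection onto $\I^d$.

\begin{lemma}\label{lem:deep}
There is an event on the parameters after the second layer, of probability at least $m^{-C(w^2L+U)L}$, with the following property. If the second layer outputs $(z,0,\dots,0)$ with $z\in\mathbb B$, then the output $\tilde H(z)$ of the net satisfies
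\[
 |\tilde H(z)-H(z)|\le\zeta:=hm^{-L-9}.
\]
Moreover, $\tilde H$ has at most $m^L$ linear pieces on each segment in $\mathbb B$.
\end{lemma}

\begin{proof}
Since $S(2t)=1-|2S(t)-1|$, the function $H$ is computed by a net of width $w+C$ and depth $C\log m$. A bounded number of its layers have parameters of size up to $m^C$. The others have bounded width and bounded parameters.

By homogeneity of $\sigma$, scale the layers down one after another. We can arrange that all weight matrices and bias vectors have Frobenius norm at most $1/2$, and that all activation vectors have norm at most $1$ on $\mathbb B$. The result computes $H/N$ with $1\le N\le m^C$. Carry this value in the two neurons $\sigma(\pm H/N)$, and multiply it by a factor in $[1,2]$ in each remaining layer. Since $L\ge C_*\log m$, this restores $H$. We obtain a net of the required depth, with Frobenius norms at most $3$ and activation norms at most $C$.

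Place its neurons in the first positions of each layer and call them \emph{live}. The first $d+2$ neurons of the second layer are live too. Require the biases of the live neurons in layers $3,\dots,L$, the weights between live neurons, and the live output weights to lie within $m^{-C_2L}$ of their targets. Treat the spare neurons of the third layer in the same way, with target bias $-1$ and target weight $0$ from the live neurons.

This constrains at most $C(w^2L+U)$ parameters. Their joint density on the constraint set is at least $e^{-C(w^2+U)L}$, since every inverse variance is at most $U$ and the Frobenius norms are bounded. For each spare neuron in a later layer, require its weights from the live neurons to have norm at most $2$, and its bias to be below a large negative constant. This has probability at least $c$ per neuron. Together these bounds give the stated probability.

On this event, induction over the layers shows that all spare neurons vanish and that the live activations differ from their targets by at most $4^Lm^{3-C_2L}$. For large $C_2$, the output error is at most $\zeta$. Finally, each layer multiplies the number of linear pieces on a segment by at most $U+1\le m$.
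\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fold}]
Let $z_j$ be the pre-activations of the second layer, and put $t_j=z_j/A_0-1$. The target of $t_j$ is $x^{(j)}$ for $j\le d$, and $x^{(1)}$ for $j=d+1,d+2$. Let $\mathcal A$ be the set of parameters such that these $d+2$ functions are within $\tau$ of their targets in $\|\cdot\|_*$, the other $z_j$ are nonpositive on $\I^d$, and the event of Lemma \ref{lem:deep} holds.

(a) Take $\hat x=\operatorname{clip}(t_1,\dots,t_d)$ and $u=S(Kt_{d+1})$. Only \eqref{equi} needs proof. On almost every line parallel to the first axis, $t_{d+1}$ has at most $d_1+1$ linear pieces, each of slope at least $1/2$. On each piece, $u$ is periodic with period at most $4/K$, and it spends the fraction $|J|$ of every full period in $J$. The incomplete periods cause an error of at most $4(d_1+1)|J|/K\le|J|/m$. Integrate over the lines.

(b) Fix $X$ as in Lemma \ref{lem:first}. Let $\Omega$ be the intersection of the event of Lemma \ref{lem:first}, the appropriate event of Lemma \ref{lem:second} for each neuron of the second layer, and the event of Lemma \ref{lem:deep}. Then $\gamma(\Omega)\ge e^{-C\Lambda}$.

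For $\omega\in\Omega$ and $\mathbf v,\mathbf v'\in[0,1]^m$, let $\theta(\omega,\mathbf v,\mathbf v')$ be obtained by adding
\[
 \frac{A_0\sqrt{2d_1}}K\,\Phi^T(\Phi\Phi^T)^{-1}\mathbf v
\]
to the vector $(\xi_a)_{a\ge1}$ of neuron $d+1$ of the second layer, and doing the same with $\mathbf v'$ for neuron $d+2$. This adds exactly $2\mathbf v_i$ to $Kt_{d+1}(x_i)$ and $2\mathbf v_i'$ to $Kt_{d+2}(x_i)$.

By \eqref{rank}, the added vectors have norm at most $m^{-\kappa-4}$. By \eqref{energy}, they change $t_{d+1}$ and $t_{d+2}$ by at most $\tau/2$ in $\|\cdot\|_*$. Hence $\theta(\omega,\mathbf v,\mathbf v')\in\mathcal A$. For fixed $\mathbf v,\mathbf v'$, the map $\omega\mapsto\theta$ translates the second layer by an amount that depends only on the first. It therefore preserves Lebesgue measure. Since $\|\xi\|\le m^\kappa$ for both neurons, it changes the Gaussian density by a factor of at most $2$. Taking $\omega\sim\gamma(\cdot|\Omega)$ and $\mathbf v,\mathbf v'$ uniform, all independent, we obtain
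\begin{equation}\label{dom}
 \gamma|_{\mathcal A}\ \ge\ \tfrac12e^{-C\Lambda}\cdot\operatorname{Law}\big(\theta(\omega,\mathbf v,\mathbf v')\big).
\end{equation}

Fix $\omega$, and let $x_i'=\hat x(x_i)$. Then $f_\theta(x_i)$ depends only on $(\mathbf v_i,\mathbf v_i')$, so the $m$ outputs are independent. If $\tilde H$ were equal to $H$, the $i$th output would have the law of $Q(x_i',V)+hV'$.

To account for $\tilde H-H$, fix $\mathbf v_i$ as well. Split the range of $\mathbf v_i'$ into at most $m^L+2$ intervals on which both functions are linear. On an interval of length $l$, the function $H$ has slope $\pm2h$. The two image measures have mass $l$ and are uniform on intervals whose endpoints differ by at most $\zeta$. Their common mass is thus at least
\[
 l\,\frac{2hl-2\zeta}{2hl+2\zeta}\ge l-\frac{2\zeta}h .
\]
Summing over the intervals and averaging over $\mathbf v_i$ gives a total variation error of at most $m^{-7}$. So the law of $f_\theta(x_i)$ is within $2m^{-7}$ of $q(\cdot|x_i')$.

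Let $q_{\omega,i}$ be the density of the absolutely continuous part of this law. The set where $q_{\omega,i}<(1-1/m)q(\cdot|x_i')$ has $q(\cdot|x_i')$-measure at most $2m^{-6}$, and hence $p(\cdot|x_i)$-measure at most $2m^{-4}$. For each $\omega$, it follows that
\[
 \prod_iq_{\omega,i}(y_i)\ge\Gamma(D)/4
\]
with conditional probability at least $1-2m^{-2}$ given $X$. By Markov's inequality, with probability at least $1-4m^{-2}$ this holds for a set of $\omega$ of probability at least $1/2$. Finally, \eqref{dom} gives $Z_{\mathcal A}(D)\ge\frac12e^{-C\Lambda}\E_\omega\prod_iq_{\omega,i}(y_i)$ for almost every label vector. This proves (b).
\end{proof}

\subsection{Proofs of the main results}

Put $\mathcal L(A)=Z_A(D)/\prod_ip(y_i|x_i)$, and write $\mathcal L$ when $A$ is the whole space. By \eqref{Pi}, $\Pi_D(A)=\mathcal L(A)/\mathcal L$. Our upper bounds on volume come from the following lemma, which holds for every architecture.

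\begin{lemma}\label{lem:upper}
For every Borel set $A$ that does not depend on the data and every measurable $\psi\ge0$,
\[
 \E\Big[\mathcal L(A)\prod_{i=1}^m\psi(x_i,y_i)\Big]\le\sup_{\theta\in A}\Big(\int\psi\,d\mu_{f_\theta}\Big)^m .
\]
\end{lemma}

\begin{proof}
Given $X$, the expectation is at most $\int_{[-M,M]^m}Z_A\prod_i\psi(x_i,y_i)\,dy$. Since $Z_A\,dy$ is part of the image of $\gamma|_A$, this is at most $\int_A\prod_i\psi(x_i,Tf_\theta(x_i))\,d\gamma(\theta)$. Now average over the independent $x_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
\emph{Lower bound.} Let $O\subset\mathcal P$ be open, and let $\mu\in O$ satisfy $\KL(\rho\|\mu)<\infty$. We claim that almost surely
\begin{equation}\label{lower}
 \liminf_m\frac1m\log\mathcal L(\mu_{f_\theta}\in O)\ge-\KL(\rho\|\mu).
\end{equation}

Fix $\delta>0$. Let $p_j$ and $q_j$ be the histograms of $\rho$ and $\mu$ on the $j$th dyadic partition of $\I^d\times[-M,M]$, taken as densities with respect to $\rho_X\otimes dy$. Both are conditional densities, and the measure defined by $q_j$ tends weakly to $\mu$. We have
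\[
 \E\log(p/q_j)=\E\log(p/p_j)+\E\log(p_j/q_j).
\]
The first term equals $\iint(p\log p-p_j\log p_j)\,dy\,d\rho_X$ and tends to zero by bounded martingale convergence. The second is at most $\KL(\rho\|\mu)$ by data processing.

Take $j$ large, mix $q_j$ with a small multiple of the uniform density on $[-M-1,M+1]$, mollify, and renormalize. By dominated convergence, we obtain a continuous positive conditional density $\tilde q$ on $\I^d\times[-M-1,M+1]$ with two properties. The law of $(x,Ty)$ under $\tilde q$ lies in $O$, and $\E\log(p/\tilde q)\le\KL(\rho\|\mu)+\delta$. The conditional quantile function $\tilde Q(x,u)$ of $\tilde q$ is continuous on $\I^{d+1}$.

For a small fixed $h$, take $\tau=h$ and a fixed net $Q$ with one hidden layer and $\|Q-\tilde Q\|_\infty\le h^2$. Let $q$ be the conditional density of $Q(x,V)+hV'$. If $|y|\le M$ and $\|x'-x\|_\infty\le\tau$, then
\[
 q(y|x')\ge\frac1h\int_{y-h+h^2}^{y-h^2}\tilde q(t|x')\,dt\ge e^{-\delta}\tilde q(y|x).
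\]
We may assume $\kappa\ge M+2$. Theorem \ref{thm:fold} then applies with $\Gamma=\prod_ie^{-\delta}\tilde q(y_i|x_i)$, and $\Lambda=o(m)$ by \eqref{arch}.

Approximate the density of $\rho_X$ in $L^1$ by step functions. Then \eqref{equi} shows that the law of $(x,u(x))$ tends weakly to $\rho_X\otimes du$, uniformly on $\mathcal A$. Also, $|f_\theta(x)-\tilde Q(x,u(x))|$ is uniformly small when $h$ is small. Hence $\mathcal A\subset\{\mu_{f_\theta}\in O\}$ for small $h$ and large $m$. Theorem \ref{thm:fold}(b), the Borel--Cantelli lemma and the law of large numbers give \eqref{lower} up to $2\delta$. Let $\delta\downarrow0$ along a sequence.

\emph{Normalization.} Take $\mu=\rho$ in \eqref{lower}. Lemma \ref{lem:upper} with $\psi=1$ shows that almost surely $\mathcal L\le m^2$ for large $m$. Together these give
\begin{equation}\label{norm}
 \log\mathcal L=o(m)\quad\text{almost surely}.
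\end{equation}
Now apply \eqref{lower} to a countable base of $\mathcal P$, with a sequence in each base set along which $\KL(\rho\|\cdot)$ approaches its infimum. This proves the lower bound of the theorem.

\emph{Upper bound.} Let $O$ be a base set, and let $\varphi$ belong to a countable dense set of continuous functions. Apply Lemma \ref{lem:upper} with $\psi=e^\varphi$. Markov's inequality, the Borel--Cantelli lemma, the law of large numbers and \eqref{norm} give, almost surely,
\[
 \limsup_m\frac1m\log\Pi_D(\mu_{f_\theta}\in O)\le-\int\varphi\,d\rho+\sup_{\mu\in O}\log\int e^\varphi d\mu .
\]
The Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ} states that $\KL(\rho\|\mu)=\sup_\varphi\{\int\varphi\,d\rho-\log\int e^\varphi d\mu\}$. So every $\mu$ has a base neighborhood for which the left side is at most $\delta-\min\{\KL(\rho\|\mu),1/\delta\}$. Cover the compact set $\overline B$ by finitely many of these and let $\delta\downarrow0$.
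\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
The functional $F(\mu)=\int(y-f^*(x))^2d\mu$ is continuous on $\mathcal P$. Indeed, the first marginal is fixed, and $f^*$ is an $L^2_{\rho_X}$ limit of uniformly bounded continuous functions. We have $\mathcal E(f)=F(\mu_f)$ and $F(\rho)=v^2$. The rate function is lower semicontinuous and vanishes only at $\rho$, so (i) follows by compactness.

For (ii), mixing $\mu$ with a small multiple of $\mu_{f^*}$ shows that $\KL(\rho\|\cdot)$ has the same infimum on $\{F<R\}$ as on $\{F\le R\}$. Put $\psi=1-\lambda+\lambda(y-f^*(x))^2/R$ and $J(\lambda)=\E\log\psi$. If $F(\mu)\le R$, then $\int\psi\,d\mu\le1$, and Jensen's inequality gives $\KL(\rho\|\mu)\ge J(\lambda)$.

Let $\lambda$ maximize the concave function $J$. Since $J'(0)>0$, we have $J'(\lambda)\ge0$, with equality unless $\lambda=1$. Put $b=\E[1/\psi]$. Then $1=b+\lambda J'(\lambda)$, so $b\le1$ and $\E[\varepsilon^2/\psi]=R(b+J'(\lambda))=R$. The measure $\psi^{-1}\rho+(1-b)\mu_{f^*}$ belongs to $\mathcal P$, because $\varepsilon$ is independent of $x$. It has $F=R$ and rate $J(\lambda)$. This proves (ii).

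For (iii), apply Lemma \ref{lem:upper} with $\psi=(y-g(x))^2/R_m$ to the set $A$ in question. Almost surely, for large $m$,
\[
 \mathcal L(A)\le m^2R_m^m\prod_i(y_i-g(x_i))^{-2}.
\]
The function $\log(y-g(x))^2$ is integrable because $p$ is bounded. Use the law of large numbers and \eqref{norm}.
\end{proof}

For the remaining theorems we need teachers of bounded depth with few parameters of polynomial size. The construction combines the two-scale table of \cite{KL} with the product gates of \cite{Yarotsky,Lu} and the use of medians in \cite{Lu}.

\begin{lemma}\label{lem:approx}
For $f\in\mathcal H$ and $w\ge1$, there is a ReLU net $g$ of depth at most $C$ and width at most $Cw$, with parameters bounded by $Cw^C$, such that $\|g-f\|_\infty\le Cw^{-2\beta}$.
\end{lemma}

\begin{proof}
The gates are bounded and Lipschitz, so it suffices to approximate one gate of type $(r,t)$ on a bounded cube. Rescale the cube to $[0,1/2]^t$ and put $N=\lceil w^{1/t}\rceil+1$. Call $z\in[0,1)^t$ \emph{regular} if no coordinate of $N^2z$ is within $1/(8t)$ of an integer.

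For regular $z$, sums of $N$ steep ramps compute the first two base-$N$ digits of each coordinate exactly, and hence the remainder $N^2z-\lfloor N^2z\rfloor$. Encode the first digits by an integer $I<N^t$ and the second digits by an integer $J<N^t$. Hat functions compute all indicators $1_{I=i}$ and $1_{J=j}$. Up to an error $CN^{-2r}$, the gate is a Taylor polynomial in the remainder, with coefficients $a(I,J)\in[-C,C]$. Each coefficient is computed by
\[
 a(I,J)=\sum_j\sigma\Big(\sum_i(a(i,j)+C)1_{I=i}-2C(1-1_{J=j})\Big)-C .
\]

Products reduce to squares. If $\ell_N$ is the piecewise linear interpolant of $s(1-s)$ at the multiples of $1/N$, then
\[
 s(1-s)=\ell_N(s)+N^{-2}S(Ns)(1-S(Ns)),\qquad 0\le s\le1 .
\]
Iterating $\lceil r\rceil$ times computes squares to accuracy $N^{-2r}$ with width $CN$. We obtain a net of bounded depth and width $CN^t$, with parameters at most $CN^C$, whose error is at most $CN^{-2r}$ at regular points.

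Repeat the construction after translating the input and the gate by $l(2t+1)^{-1}N^{-2}(1,\dots,1)$, for $l=0,\dots,2t$. Each coordinate spoils regularity for at most one $l$. So at every point at least $t+1$ of the $2t+1$ nets are accurate, and so is their median. The median is computed by a net of bounded size.
\end{proof}

In the next two proofs, $\kappa$ is enlarged, depending on $\mathcal H$, so that the teachers satisfy the conditions of Theorem \ref{thm:fold}.

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
Write $R=R_m$. The upper bound is Corollary \ref{cor:risk}(iii) with $g=f^*$. Since truncation can only reduce the error, it suffices to prove the lower bound without truncation.

Fix $\delta>0$. There is a positive step function $\varrho$ on $[-2,2]$ with
\[
 \int t^2\varrho(t)\,dt<1,\qquad\E\log\frac{\nu(\varepsilon)}{\varrho(\varepsilon)}<\E\log\varepsilon^2+\delta .
\]
Indeed, $(\nu(t)+a)/((1+5a)(t^2+a))$ satisfies both inequalities for small $a>0$. It is an almost everywhere limit of step functions with the same positive upper and lower bounds. For a small fixed $\delta'>0$, the second inequality also holds for $\varrho_-(t)=\inf_{|t'-t|\le\delta'}\varrho(t')$.

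Put $u_0=R\int\varrho$. On $[0,u_0]$, let $\psi$ be the increasing piecewise linear map that sends Lebesgue measure to $R\varrho(t)\,dt$. Let $\psi$ return linearly to zero on $[u_0,u_0+m^{-2}]$ and vanish afterwards. This is a net of bounded size, and $\int_0^1\psi^2\le(1-c)R$ for large $m$.

Lemma \ref{lem:approx} with $w=m^{(1-\alpha)/2}\sqrt{\log m}$ gives a net $g$ with $\|g-f^*\|_\infty=o(\sqrt R)$. Apply Theorem \ref{thm:fold} with
\[
 Q(x,u)=g(x)+\psi(u),\qquad h=\tau=\sqrt R/\log m .
\]
Since $0<\alpha<1$, we have $\Lambda=o(m)$. The function $f^*$ is Lipschitz, so for large $m$ the density $q$ of $Q(x,V)+hV'$ satisfies
\[
 q(y|x')\ge R\varrho_-(y-f^*(x))\quad\text{if }|y-f^*(x)|\le1,\ \|x'-x\|_\infty\le\tau .
\]
Taking $\Gamma=\prod_iR\varrho_-(\varepsilon_i)$ gives, almost surely for large $m$,
\[
 \frac1m\log\mathcal L(\mathcal A)\ge\log R-\E\log\varepsilon^2-2\delta .
\]

For $\theta\in\mathcal A$, we have $\|f_\theta-f^*\|_\rho\le\|\psi\circ u\|_\rho+o(\sqrt R)$. Apply \eqref{equi} on cubes of side $1/\lceil\log m\rceil$. Since the density of $\rho_X$ is uniformly continuous, $\|\psi\circ u\|_\rho^2\le(1+o(1))\int\psi^2$. Hence $\|f_\theta-f^*\|^2_\rho\le R$ on $\mathcal A$ for large $m$. Use \eqref{norm} and let $\delta\downarrow0$.
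\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
We first sharpen \eqref{norm} to
\begin{equation}\label{evid}
 \Prob\{\mathcal L\ge e^{-Cm\Delta}\}\ge1-Cm^{-2}.
\end{equation}

Fix a $C^\infty$ density $\nu_0$ supported in $[-3,3]$ and positive on $(-3,3)$. Let $F$ be the distribution function of $\nu_m=(1-1/m)\nu+\nu_0/m$. Put
\[
 N=\lceil m^{(1-\alpha)/4}\rceil,\qquad l=\lceil4/(1-\alpha)\rceil,\qquad h=6N^{-l},\qquad\delta=m^{-8}N^{-l}.
\]
The derivatives of $F$ are bounded uniformly in $m$. Lemma \ref{lem:approx}, applied to one sufficiently smooth gate, gives a net $\tilde F$ of width $CN$ with $|\tilde F-F|\le\delta$ on $[-3,3]$. Invert $F$ by an $N$-ary search: put $s_0=-3$ and
\[
 s_j=s_{j-1}+6N^{-j}\sum_{i=1}^{N-1}\operatorname{clip}\Big(\frac{u-\tilde F(s_{j-1}+6iN^{-j})}\delta\Big),\qquad j=1,\dots,l,
\]
where clip is the projection onto $[0,1]$. Then $\psi(u)=s_l\in[-3,3]$ is a net of bounded depth and width $CN^2$.

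Suppose that $u$ is more than $2\delta$ away from all values of $F$ on the grid of mesh $h$. Then every comparison is exact, and $\psi(u)$ is the last grid point at which $F<u$. The other values of $u$ have measure at most $m^{-7}$. Hence the law of $\psi(V)+hV'$ is within $m^{-7}$ of the histogram $\bar\nu$ of $\nu_m$ on this grid.

Take $g$ from Lemma \ref{lem:approx} with $w=m^{(1-\alpha)/2}$. Put $Q(x,u)=g(x)+\psi(u)$, $q(y|x)=\bar\nu(y-g(x))$ and $\tau=(\eta/m)^{1/4}$. Then $\Lambda\le Cm\Delta$. If $\|x'-x\|_\infty\le\tau$, the ratio $z=p(y|x)/q(y|x')$ is at most $Cm\le m^2$.

Since $\nu\ge0$, Taylor's formula gives $(\nu')^2\le2\|\nu''\|_\infty\nu$. So $\sqrt\nu$ is Lipschitz, and
\[
 \int\big(\sqrt{p(y|x)}-\sqrt{q(y|x')}\big)^2dy\le C(\tau^2+m^{-\alpha}).
\]
With $\lambda=1/\log m$, we have
\[
 z^{1+\lambda}-1-(1+\lambda)(z-1)\le C(\sqrt z-1)^2,\qquad0\le z\le m^2 .
\]
For $z\le4$ this follows from $z^\lambda\le1+\lambda(z-1)$, and for $z\ge4$ from $z^\lambda\le e^2$. Integrating against $q$ gives $\E[z^\lambda|x]\le1+C(\tau^2+m^{-\alpha})$. By Markov's inequality, Theorem \ref{thm:fold}(b) applies with
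\[
 \Gamma=e^{-Cm(\tau^2+m^{-\alpha})\log m}\prod_ip(y_i|x_i).
\]
This proves \eqref{evid}.

(i) Let $\mathcal L_k$ be the ratio $\mathcal L$ for the sample $D_k$, with $\mathcal L_0=1$. Let $\pi_k(\cdot|x)$ be the density of the absolutely continuous part of the law of $f_\theta(x)$ under $\Pi_{D_k}$. Disintegrate the law of the first $k+1$ outputs over the first $k$. By Fubini's theorem, the singular parts of the marginal and of the conditional law contribute only singular measures. Hence $Z(D_{k+1})=Z(D_k)\pi_k(y_{k+1}|x_{k+1})$ almost surely.

Put $a_k=\iint\sqrt{\pi_kp}\,dy\,d\rho_X$. Then
\[
 \E\big[\sqrt{\mathcal L_{k+1}}\,\big|\,D_k\big]=a_k\sqrt{\mathcal L_k}\le e^{-(1-a_k)}\sqrt{\mathcal L_k},
\]
so $\sqrt{\mathcal L_m}\exp\sum_{k<m}(1-a_k)$ has expectation at most $1$. By \eqref{evid} and Markov's inequality, with probability $1-Cm^{-2}$ all $\mathcal L_k$ are positive and $\sum_{k<m}(1-a_k)\le Cm\Delta$. Two laws with Hellinger affinity $a$ have squared total variation distance at most $2(1-a)$. Therefore $\|\bar f_k-f^*\|_\rho^2\le8M^2(1-a_k)$, which proves (i).

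(ii) An $r$-smooth H\"older ball on a cube in $\R^t$ has metric entropy at most $C\delta^{-t/r}$ at scale $\delta$ \cite[Theorem 2.7.1]{VW}. Applied to each gate, this gives $\log\#\mathcal G\le Cm^{1-\alpha}$. Choose $g_0\in\mathcal G$ within $m^{-\alpha/2}$ of $f^*$.

Consider $g\in\mathcal G$ with $s^2:=\|g-f^*\|_\rho^2\ge C_3\Delta$, where $C_3$ is large. Put
\[
 \varphi=(y-g(x))^2-(y-g_0(x))^2,\qquad A_g=\Big\{\theta:\int\varphi\,d\mu_{f_\theta}\le0\Big\}.
\]
If $g$ is a projection of $Tf_\theta$, then $\theta\in A_g$. We have $|\varphi|\le4M|g-g_0|$ and $\|g-g_0\|_\rho\le2s$. With $\lambda=1/(256M^2)$, it follows that on $A_g$
\[
 \int e^{\lambda\varphi}d\mu_{f_\theta}\le1+64M^2\lambda^2s^2\le e^{\lambda s^2/4}.
\]
Under $\rho$, we have $\E\varphi\ge3s^2/4$ and $\E\varphi^2\le64M^2s^2$. Bernstein's inequality gives $\sum_i\varphi(x_i,y_i)\ge ms^2/2$, except with probability $e^{-cms^2}$. Lemma \ref{lem:upper} and Markov's inequality then give $\mathcal L(A_g)\le e^{-\lambda ms^2/8}$, except with probability $2e^{-cms^2}$. Sum over $g$ and divide by the lower bound in \eqref{evid}. For large $C_3$, this proves (ii).
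\end{proof}

\end{document}
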